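# Minimax rates for learning interaction laws from M trajectories of N agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a distance-based interaction kernel can be recovered from $M$ trajectories of a first-order system of $N$ agents in $\mathbb R^d$. For $s$-Hölder kernels, Lu, Zhong, Tang and Maggioni obtained the rate $(\log M/M)^{s/(2s+1)}$ under a coercivity condition. Under the same hypotheses we obtain $M^{-1/2}$, and no larger exponent holds in all dimensions. For independently placed agents we go further and assume no coercivity. With exact velocities observed at the initial time, the minimax rate is
$$(MN)^{-s}+(MN^2)^{-\frac12-\frac{s+1}{d}}$$
as soon as $M\gtrsim\log N$, with an explicit logarithmic correction at one critical value of $s$. For a class of symmetric initial laws in dimension $d\ge2$, including Gaussians, this rate is attained in probability for every $M\ge1$, up to logarithms. Noise of level $\sigma$ in the velocities adds $(\sigma^2/M)^{s/(2s+1)}$, with a constant independent of $N$.

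## 1 Introduction

Many models of particles, cells, animals and opinions share one structure: each agent moves according to a sum of pairwise influences, weighted by a function of distance. This function, the interaction kernel, is rarely known in advance. How much data is needed to find it, and does a larger population make the task easier or harder?

Lu, Zhong, Tang and Maggioni [1] showed that, under a coercivity condition, least squares on $M$ independent trajectories converges at the rate of one-dimensional noisy regression, up to a logarithm. Rates of this type were later proved for heterogeneous, stochastic and second-order systems [2, 3, 4]. For a static model with noise and fixed $N$, Wang, Seroussi and Lu [5] removed the logarithm and proved a matching lower bound. None of these bounds improves with $N$. The dependence on $N$ is left open in both [1] and [5], and [1] asks whether a single trajectory allows a rate better than the $N^{-1/d}$ of the mean-field approach [6].

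We answer these questions for exact velocities, the setting of the theory in [1], when the agents are placed independently. Two counts govern the error: the number $MN$ of observed velocities and the number $MN^2$ of observed distances. A large population helps, although the inverse problem at $N=\infty$ is ill-posed. The reason is that the fluctuations of the force around its mean field determine the kernel stably.

## 2 Learning interaction kernels

Consider $N\ge2$ agents, with state $X=(x_1,\dots,x_N)\in\mathbb R^{dN}$, governed by
$$\dot x_i=\mathbf f_\phi(X)_i:=\frac1N\sum_{j=1}^N K_\phi(x_j-x_i),\qquad K_\phi(z):=\phi(|z|)z. \tag{1}$$
Here $|\cdot|$ is the Euclidean norm, never normalized by $N$. We scale the interaction range to $1$ and extend functions on $[0,1]$ by zero.

Put $q=\lceil s\rceil-1$. The class $\mathcal C^s$ consists of the kernels that vanish on $[1,\infty)$, have derivatives of orders $0,\dots,q$ bounded by $S$, and satisfy $|\phi^{(q)}(r)-\phi^{(q)}(r')|\le S|r-r'|^{s-q}$.

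We observe positions and velocities at times $0=t_1<\dots<t_L\le T$, along $M$ trajectories with independent initial conditions $X^1,\dots,X^M$ of law $\mu_0$. We take $s\ge1$, so that (1) is well-posed. When $L=1$ no flow is involved, and every $s>0$ is allowed. The initial velocities may be noisy:
$$V^m=\mathbf f_\phi(X^m)+\sigma\xi^m .$$
The $\xi^m$ are i.i.d., centered, independent of the positions, and have covariance at most the identity. The case $\sigma=0$ is that of [1].

Let $\rho_t$ be the law of the distance between a uniformly chosen pair of agents at time $t$, and let $\rho_T^L=\frac1L\sum_l\rho_{t_l}$. As in [1], errors are measured by
$$\|\varphi\|_\rho:=\|\varphi(\cdot)\cdot\|_{L^2(\rho_T^L)}.$$
We also use the norm $\|\varphi\|:=\|K_\varphi\|_{L^2(\mathbb R^d)}$ and its inner product $\langle\cdot,\cdot\rangle$, which do not depend on $\mu_0$.

### 2.1 Sampling regimes

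For many trajectories we assume:

**(A)** $\mu_0=p^{\otimes N}$, where the density $p$ has bounded variation, $p(x)\le C(1+|x|)^{-d-3}$, and $\rho_0(dr)\ge c\,r^{d-1}dr$ on $[0,1]$.

For few trajectories, possibly one, we also assume:

**(B)** $d\ge2$, and $p$ is even, positive and locally Lipschitz.

Unless stated otherwise, the positive constants $c,C$ depend only on $d,s,S,T,p$. They never depend on $M,N,L,\sigma$.

### 2.2 Hypothesis spaces and estimators

For $h,v\in(0,1]$ let $r_0=0$ and
$$r_{b+1}=\max\{r_b+h,\ (r_b^d+v)^{1/d}\}.$$
Keep the points lying in $[0,1]$ and move the last of them to $1$. Let $\mathcal H(h,v)$ be the space of piecewise polynomials of degree at most $q$ on this partition. The cells are wider near the origin, where distances are rarely observed.

The *multi-stage estimator* uses only the data at time $0$. It has a parameter $\tau>0$, an even batch size $B$ and a starting point $\hat\phi_0$. A *stage of level $k$* takes $B2^k$ unused trajectories and computes
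$$\hat\phi_j=\operatorname*{argmin}_{\varphi\in\mathcal H(2^{-k}N^{-1},\,2^{-k}N^{-2})}\ \frac1{B2^k}\sum_{m\in\text{batch}}|V^m-\mathbf f_\varphi(X^m)|^2+\tau\|\varphi-\hat\phi_{j-1}\|^2. \tag{2}$$
The stages are scheduled as follows; if $M<4B$, the first two steps are skipped.

1. Run $\lfloor M/2B\rfloor$ stages of level $0$.
2. Run one stage of each level $1,\dots,k_*$, where $k_*$ is the largest integer with $B2^{k_*+2}\le M$.
3. If $\sigma>0$, project orthogonally onto the piecewise polynomials of degree at most $q$ on $\lceil(M/\sigma^2)^{1/(2s+1)}\rceil$ equal cells.

At most $M$ trajectories are used. The values of $\tau$ and $B$, fixed in Section 6.4, depend on $p$ only through the constants in (A).

## 3 Learning Theory

All proofs are in the Supplemental Information.

### 3.1 The distance measures along the dynamics

**Lemma 3.1.** *Under (A), $\|\varphi\|_\rho\le C\|\varphi\|$, and the two norms are equivalent when $L=1$. If $s\ge1$, then $x_1(t)-x_2(t)$ has a density bounded by $C$ for all $t\le T$.*

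Thus upper bounds in $\|\cdot\|$ apply to every sampling scheme in time.

### 3.2 Learnability: coercivity on the sample

The coercivity condition of [1] on a space $\mathcal H$, with a constant $c_L\in(0,1]$, reads
$$c_L\|\varphi\|_\rho^2\le\frac1{NL}\sum_{l=1}^L\mathbb E|\mathbf f_\varphi(X(t_l))|^2\qquad(\varphi\in\mathcal H). \tag{3}$$
Under (A), define the mean field, the fluctuation and its covariance form by
$$\mathcal G\varphi(x)=\int K_\varphi(y-x)p(y)\,dy,\qquad \bar K_\varphi(x,y)=K_\varphi(y-x)-\mathcal G\varphi(x),$$
$$Q(\varphi,\psi)=\mathbb E\,\bar K_\varphi(x_1,x_2)\cdot\bar K_\psi(x_1,x_2).$$
For $X\sim\mu_0$ we have
$$\mathbb E|\mathbf f_\varphi(X)|^2=\tfrac{N-1}NQ(\varphi,\varphi)+\tfrac{(N-1)^2}N\|\mathcal G\varphi\|_{L^2(p)}^2,\qquad c\|\varphi\|^2\le Q(\varphi,\varphi)\le C\|\varphi\|^2. \tag{4}$$
So (3) holds for $L=1$ with $c_L=c/N$. Decompositions of this kind are known [1, 5, 7]. We prove that coercivity persists on the sample, even on spaces of dimension comparable to the number of observed velocities.

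**Theorem 3.2.** *Assume (A). Let $B$ be even, and define the operator $A$ on $\mathcal H(h,v)$ by $\langle A\varphi,\varphi\rangle=\frac1B\sum_{m\le B}|\mathbf f_\varphi(X^m)|^2$. For every $\tau>0$,*
$$\mathbb E\,\tau(A+\tau)^{-1}\preceq C_*\Big[\tau+\frac1B\Big(1+\frac1{Nh}+\frac1{N^2v}\Big)\Big]\mathrm{Id},$$
*where $C_*$ depends only on $d,s$ and the constants in (A).*

**Theorem 3.3.** *Assume (A) and (B). For each $\delta\in(0,1)$ there are $\Gamma,N_0,c_\delta>0$ with the following property. If $N\ge N_0$ and $X\sim\mu_0$, then with probability at least $1-\delta$,*
$$|\mathbf f_\varphi(X)|^2\ge c_\delta\|\varphi\|^2\quad\text{for all }\varphi\in\mathcal H_N:=\mathcal H\Big(\frac{\Gamma\log N}N,\frac{\Gamma\log^3N}{N^2}\Big).$$

The space $\mathcal H_N$ has dimension of order $N/\log N$. No such inequality can hold on a space of dimension greater than $dN$.

### 3.3 Optimal rates of convergence

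Define
$$\omega(v)^2=\int_0^1\min\{vr^{1-d},v^{1/d}\}^{2s}\,r^{d+1}dr,\qquad \varepsilon_{M,N}=(MN)^{-s}+\omega\Big(\frac1{MN^2}\Big).$$
The function $\omega$ is increasing, and $\omega(\lambda v)\le\lambda^s\omega(v)$ for $\lambda\ge1$. For $v\le1$, splitting the integral at $v^{1/d}$ gives
$$\omega(v)\asymp\begin{cases}v^s,&2s(d-1)<d+2,\\ v^s\sqrt{\log(e/v)},&2s(d-1)=d+2,\\ v^{\frac12+\frac{s+1}d},&2s(d-1)>d+2.\end{cases}$$
Outside the critical case, $\varepsilon_{M,N}$ therefore has the order stated in the abstract. The following is our main result.

**Theorem 3.4.** *Assume (A), and let $M\ge1$, $N\ge2$ and $0\le\sigma^2\le M$.*

*(a) For every $L$ and every $\phi\in\mathcal C^s$, the multi-stage estimator satisfies*
$$\big(\mathbb E\|\hat\phi-\phi\|_\rho^2\big)^{1/2}\le C\Big[\varepsilon_{M,N}+\Big(\frac{\sigma^2}M\Big)^{\frac s{2s+1}}+e^{-cM}\|\hat\phi_0-\phi\|\Big].$$
*With $\hat\phi_0=0$, the last term may be dropped when $M\ge C\log N$.*

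*(b) If $L=1$, every estimator $\tilde\phi$ satisfies*
$$\sup_{\phi\in\mathcal C^s}\mathbb P\big(\|\tilde\phi-\phi\|_\rho\ge c\,\varepsilon_{M,N}\big)\ge c.$$
*Suppose in addition that $\sigma>0$, the $\xi^m$ are standard Gaussian, $p$ has bounded derivatives up to order $k\ge0$, and $N\le(M/\sigma^2)^{\frac{2k+1}{2s+1}}$. Then the same holds with $\varepsilon_{M,N}+(\sigma^2/M)^{\frac s{2s+1}}$ in place of $\varepsilon_{M,N}$, and with $c$ depending also on $k$.*

For one trajectory, the plain least squares estimator of [1] suffices.

**Theorem 3.5.** *Assume (A), (B) and $\sigma=0$. Let $\phi\in\mathcal C^s$, $\delta\in(0,1)$ and $N\ge N_0(\delta)$. With probability at least $1-2\delta$, the minimizer $\hat\phi_{\rm LS}$ of $|V^1-\mathbf f_\varphi(X^1)|^2$ over $\mathcal H_N$ satisfies*
$$\|\hat\phi_{\rm LS}-\phi\|_\rho\le C_\delta\Big[\Big(\frac{\log N}N\Big)^s+\omega\Big(\frac{\log^3N}{N^2}\Big)\Big].$$
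*For any $M\ge1$, run the multi-stage estimator from $\hat\phi_{\rm LS}$ on the other $M-1$ trajectories. With probability at least $1-3\delta$,*
$$\|\hat\phi-\phi\|_\rho\le C_\delta\big(1+e^{-cM}\log^{3s}N\big)\,\varepsilon_{M,N}.$$

The logarithmic factor disappears once $M\ge C\log\log N$.

For arbitrary initial laws, the hypotheses of [1] already give a faster rate than was known.

**Theorem 3.6.** *Let $\mu_0$ and $L$ be arbitrary, $\sigma=0$ and $\phi\in\mathcal C^1$. Suppose (3) holds on a linear space $\mathcal H$ of bounded functions with $\inf_{\psi\in\mathcal H}\sup_{[0,1]}|\psi-\phi|\le M^{-1/2}$. Then an estimator built from $\mathcal H$ and the data satisfies*
$$\mathbb E\|\hat\phi-\phi\|_\rho^2\le\frac{C(S)}{c_LM}.$$

The hypotheses of [1, Thm. 3.3] imply these: take for $\mathcal H$ their space $\mathcal H_n$ with $n$ large. Their bound $Cc_L^{-1}(\log M/M)^{s/(2s+1)}$ is thus improved to $C(c_LM)^{-1/2}$, by a different estimator. No exponent larger than $1/2$ holds in all dimensions. Indeed, Gaussian initial conditions with $L=1$ satisfy (3), and for fixed $N$ Theorem 3.4(b) gives the lower bound $cM^{-1/2-(s+1)/d}$.

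The closest later work is [5]. It allows more general exchangeable laws than (A), and Sobolev classes, but it keeps $N$ fixed, needs smoothness at least $1/4$, and has constants involving $1/c_L$. Under (A), Theorem 3.4 gives its noisy rate uniformly in $N$, for all $s>0$, and describes the transition to exact data. For mean-field diffusions, the $L^2$ minimax rate can be logarithmic in $N$ [8], in contrast with Theorem 3.5.

Several of our tools come from elsewhere. That exact point values allow faster rates than noisy ones is classical [9, 10]. Correcting residuals with fresh batches of doubling size is due to Krieg [11], following Wasilkowski and Woźniakowski, and is related to the dual certificates of Gross [12]. Spherical averages of exponential sums, used for Theorem 3.3, are a standard device in discrepancy theory [14]. Theorem 3.6 adapts the telescoping argument of online regression [13]. The new ingredients are Theorems 3.2 and 3.3. They handle $N$ dependent velocities per configuration and a mean field that can be $\sqrt N$ times larger than the fluctuations.

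### 3.4 Prediction of trajectories

Let $s\ge1$ and assume (A). Theorems 3.4(a) and 3.5 are proved in the norm $\|\cdot\|$. Projecting $\hat\phi$ onto the closed convex set $\mathcal C^s$ does not increase that error, so we may assume $\hat\phi\in\mathcal C^s$. Start the true and learned systems from a common new initial condition of law $\mu_0$. Gronwall's inequality, as in [1, Prop. 3.4], and Lemma 3.1 give
$$\mathbb E_{\mu_0}\sup_{t\le T}\frac1N|\hat X(t)-X(t)|^2\le\frac CN\int_0^T\mathbb E_{\mu_0}|\mathbf f_{\hat\phi-\phi}(X(t))|^2dt\le C\|\hat\phi-\phi\|^2 .$$

## 4 Examples

**Gaussian initial conditions.** Every nondegenerate centered Gaussian $p$ satisfies (A) and (B). The exchangeable Gaussians of [1, Thm. 3.1] are also covered. Their differences $x_i-x_j$ have the same joint law as for independent $N(0,\lambda I_d)$ agents, and our estimators use only differences. The noise term in Theorem 3.4 is sharp whenever $N$ is at most polynomial in $M/\sigma^2$.

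**Uniform initial conditions.** The uniform density on a convex body of diameter greater than $1$ satisfies (A).

**Lipschitz kernels.** For $s=1$ and $d\le3$ we have $\varepsilon_{M,N}\asymp1/(MN)$, whereas [1] gives $(\log M/M)^{1/3}$. Under (A) and (B), one trajectory gives an error of order $\log N/N$ in every dimension $d\ge2$.

## 5 Discussion and Conclusion

With exact velocities, the exponent $s/(2s+1)$ is not minimax, and the exponent $1/d$ is not a barrier for a single trajectory.

The results have the following limits. The lower bounds concern $L=1$, and later observation times may carry more information. We do not know whether the logarithms in Theorem 3.5 are necessary for bounded $M$, or whether (B) can be removed. The noise term is shown to be sharp only in the range stated in Theorem 3.4(b). Singular kernels, such as the Lennard-Jones kernel in the experiments of [1], and errors in the positions are not covered.

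---

# Supplemental Information

## 6 Learning Theory: proofs

### 6.1 Measures and the fluctuation form

**Proof of Lemma 3.1.** At time $0$ the density of $x_1-x_2$ is at most $\|p\|_\infty$. Together with (A), this gives the equivalence of norms for $L=1$. It remains to bound the density at time $t$ when $s\ge1$. In that case $K_\phi$ is bounded by $S$ and is Lipschitz with constant $\Lambda=2S$.

Change $x_1(0)$ by a vector $a$, keeping the other initial positions fixed. Let $\delta_i(t)$ be the resulting displacements, and let $\bar\delta=\frac1N\sum_i|\delta_i|$. Then $|\dot\delta_i|\le\Lambda(|\delta_i|+\bar\delta)$, and Gronwall's inequality gives
$$\bar\delta(t),\ |\delta_2(t)|\le e^{2\Lambda t}|a|/N,\qquad|\delta_1(t)|\ge(e^{-\Lambda t}-e^{2\Lambda t}/N)|a|.$$
If $N\ge4e^{3\Lambda T}$, the map $x_1(0)\mapsto x_1(t)-x_2(t)$ is therefore injective with a $2e^{\Lambda T}$-Lipschitz inverse. The conditional density of $x_1(t)-x_2(t)$ is then at most $(2e^{\Lambda T})^d\|p\|_\infty$.

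For the finitely many smaller $N$, the flow on $\mathbb R^{dN}$ is bi-Lipschitz and moves each agent by at most $ST$. So $X(t)$ has density at most $C\prod_i(1+|x_i|)^{-d-3}$, and the claim follows by integration. ∎

**Proof of (4).** Given $x_i$, the vectors $\bar K_\varphi(x_i,x_j)$ with $j\ne i$ are independent and centered. This proves the identity.

Let $Z=K_\varphi(x_2-x_1)$. Since $K_\varphi$ is odd, we have $\mathbb EZ=0$, $\mathbb E[Z|x_1]=\mathcal G\varphi(x_1)$ and $\mathbb E[Z|x_2]=-\mathcal G\varphi(x_2)$. These are projections of $Z$ onto orthogonal subspaces, so $2\|\mathcal G\varphi\|^2_{L^2(p)}\le\mathbb E|Z|^2$. Hence $Q(\varphi,\varphi)=\mathbb E|Z|^2-\|\mathcal G\varphi\|^2_{L^2(p)}$ lies between $\frac12\mathbb E|Z|^2$ and $\mathbb E|Z|^2$. Finally, $\mathbb E|Z|^2\asymp\|\varphi\|^2$. ∎

### 6.2 Properties of the hypothesis spaces

For $\mathcal H=\mathcal H(h,v)$, let $\mathbf K(z):\mathbb R^d\to\mathcal H$ be the adjoint of $\varphi\mapsto K_\varphi(z)$. Let $\kappa(z)$ be its squared Hilbert–Schmidt norm. By the definition of $\|\cdot\|$ and duality,
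$$\int\kappa=\dim\mathcal H\le C/h,\qquad\Big\|\int\mathbf K(z)g(z)\,dz\Big\|\le\|g\|_{L^2(\mathbb R^d)}. \tag{5}$$

**Lemma 6.1.** *We have $\kappa\le C/v$. Moreover, assume (A), $h\le N^{-1/2}$ and $v\le N^{-3/2}$. Then each $\phi\in\mathcal C^s$ can be written as $\varphi+e$, with $\varphi\in\mathcal H$ and*
$$\|e\|^2+\mathbb E|\mathbf f_e(X)|^2\le C(h^s+\omega(v))^2.$$

*Proof.* Each cell $[a,b]$ satisfies $v\le b^d-a^d\le db^{d-1}(b-a)$. For a polynomial $P$ of degree at most $q$, integrating over the upper half of the cell gives
$$\int_a^bP^2r^{d+1}dr\ge c\,b^{d+1}(b-a)\sup_{[a,b]}P^2\ge c\,v\sup_{[a,b]}(rP)^2.$$
Thus $\kappa\le C/v$.

The increments $r_{b+1}-r_b$ are nonincreasing, so moving the last point to $1$ at most doubles the last cell. Using $b^d-a^d\ge b^{d-1}(b-a)$, we see that every cell $\Delta$ satisfies
$$|\Delta|\le C\big(h+\min\{vr^{1-d},v^{1/d}\}\big)\qquad(r\in\Delta). \tag{6}$$
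On each cell let $\varphi$ be a Taylor polynomial of $\phi$, plus the constant that makes $\int_\Delta e(r)r\,dr=0$. Then $|e|\le C\bar e$, where $\bar e=\sum_\Delta|\Delta|^s1_\Delta$. By (6), $\|\bar e\|\le C(h^s+\omega(v))$. In view of (4), it suffices to prove $\|\mathcal Ge\|_{L^2(p)}\le CN^{-1/2}\|\bar e\|$.

Write $e=e_1+e_2$, where $e_1$ is the part on the cells contained in $[0,N^{-1/d}]$. By Cauchy–Schwarz,
$$|\mathcal Ge_1|\le\|p\|_\infty\|K_{e_1}\|_{L^1}\le CN^{-1/2}\|e\|.$$
The other cells have length at most $CN^{-1/2}$, by (6). Put $\Phi(z)=\int_0^{|z|}e_2(r)r\,dr$. Then $\nabla\Phi=K_{e_2}$, and $\Phi$ vanishes whenever $|z|$ is a cell endpoint. Hence $|\Phi(z)|\le CN^{-1/2}|z|\bar e(|z|)$. Integration by parts and Minkowski's inequality give
$$\|\mathcal Ge_2\|_{L^2(\mathbb R^d)}\le\|\Phi\|_{L^2}\,|Dp|(\mathbb R^d)\le CN^{-1/2}\|\bar e\|.\qquad∎$$

### 6.3 Coercivity in the mean: proof of Theorem 3.2

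Let $F_m\varphi=\mathbf f_\varphi(X^m)$, and fix $w\in\mathcal H$ with $\|w\|=1$. For arbitrary $y^m\in\mathbb R^{dN}$, completing squares gives
$$\begin{aligned}\langle w,\tau(A+\tau)^{-1}w\rangle&=\sup_{\varphi\in\mathcal H}\Big\{2\langle w,\varphi\rangle-\|\varphi\|^2-\frac1{\tau B}\sum_m|F_m\varphi|^2\Big\}\\&\le\Big\|w-\frac1B\sum_mF_m^*y^m\Big\|^2+\frac\tau B\sum_m|y^m|^2.\end{aligned} \tag{7}$$
By (4) there is $u\in\mathcal H$ with $Q(u,\cdot)=\langle w,\cdot\rangle$ on $\mathcal H$, and $Q(u,u)\le C$.

Group the configurations in pairs. For a pair $X,X'$, with operators $F,F'$, set
$$y_i=\frac1{N-1}\sum_{j\ne i}\bar K_u(x_i,x_j),\qquad y_i'=-\frac1{N-1}\sum_{j\ne i}\bar K_u(x'_i,x_j).$$
Both sums use the unprimed points $x_j$; this choice cancels the mean field. We have $\mathbb E|y|^2=\mathbb E|y'|^2=\frac N{N-1}Q(u,u)\le C$. With $\zeta_i=(x_i,x_i')$,
$$Z:=F^*y+F'^*y'=\frac1{N(N-1)}\sum_i\sum_{j\ne i}\sum_{l\ne i}H(\zeta_i,\zeta_j,\zeta_l),$$
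where
$$H(\zeta_1,\zeta_2,\zeta_3)=\mathbf K(x_3-x_1)\bar K_u(x_1,x_2)-\mathbf K(x'_3-x'_1)\bar K_u(x'_1,x_2).$$
Integrating in $x_j$ shows that only the unprimed terms with $j=l$ contribute to the mean. Each of them has mean $w$, so $\mathbb EZ=w$.

For the variance we use Hoeffding's count [15]. If $G$ is a Hilbert-space-valued function of $k$ of the $\zeta_i$, its sum over all tuples of distinct indices has variance at most
$$C_k\sum_{\emptyset\ne I\subset\{1,\dots,k\}}N^{2k-|I|}\,s_I,\qquad s_I:=\mathbb E\big\|\mathbb E[G\,|\,\zeta_i,\ i\in I]\big\|^2. \tag{8}$$
Indeed, two summands are conditionally independent given their common variables, and $O(N^{2k-a})$ pairs of tuples share exactly $a$ indices.

*Terms with $j\ne l$.* Take $G=H(\zeta_1,\zeta_2,\zeta_3)$.

- If $2\notin I$, then $s_I=0$, because $\bar K_u(x,x_2)$ is centered in $x_2$.
- If $I=\{2\}$, then $s_I=0$, because the two terms of $H$ have the same conditional mean.
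- If $I=\{1,2\}$, apply (5) to the integrals in $x_3$ and $x_3'$. This gives $s_I\le4\|p\|_{L^2}^2Q(u,u)\le C$.
- If $I=\{2,3\}$, apply (5) to the integrals in $x_1$ and $x_1'$. This gives $s_I\le4\,\mathbb E\int|\bar K_u(x,x_2)|^2p(x)^2dx\le C$.
- If $I=\{1,2,3\}$, then $s_I\le4\,\mathbb E\,\kappa(x_3-x_1)|\bar K_u(x_1,x_2)|^2\le C/h$, by integrating first in $x_3$.

*Terms with $j=l$.* Take $G=H(\zeta_1,\zeta_2,\zeta_2)$. Given $\zeta_1$, the primed term has mean zero, and (5) applies to the unprimed term. Given $\zeta_2$, (5) applies to both terms. Hence $s_{\{1\}},s_{\{2\}}\le4\|p\|_\infty Q(u,u)\le C$. Also $s_{\{1,2\}}\le4\|\kappa\|_\infty Q(u,u)\le C/v$.

By (8),
$$\mathbb E\|Z-w\|^2\le CN^{-4}\big(N^4+N^3/h+N^3+N^2/v\big)\le C\Big(1+\frac1{Nh}+\frac1{N^2v}\Big).$$
In (7), use $2y$ and $2y'$ for each pair. Then $\frac1B\sum F_m^*y^m$ is the average of $B/2$ independent copies of $Z$. Taking expectations proves the theorem. ∎

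### 6.4 The upper bound: proof of Theorem 3.4(a)

Choose $\tau$ and $B$ so that $C_*(\tau+3/B)\le\eta:=4^{-s-1}$.

Consider a stage of level $k$, with $B_k=B2^k$ trajectories and normal operator $A$. Let $P$ be the orthogonal projection onto its hypothesis space, and put $\mathcal R=\tau(A+\tau)^{-1}$. Since $0\preceq\mathcal R\preceq\mathrm{Id}$, Theorem 3.2 gives
$$\mathbb E\mathcal R^2\preceq\mathbb E\mathcal R\preceq\eta\,\mathrm{Id}.$$
Write $\phi=\varphi+e$ as in Lemma 6.1. The normal equations of (2) give
$$\hat\phi_j-\varphi=\mathcal RP(\hat\phi_{j-1}-\varphi)+\mathcal T\big(\mathbf f_e(X^m)+\sigma\xi^m\big)_m, \tag{9}$$
where $\mathcal T(y^m)_m=(A+\tau)^{-1}B_k^{-1}\sum_mF_m^*y^m$. This operator satisfies
$$\|\mathcal T\|^2=B_k^{-1}\|A(A+\tau)^{-2}\|\le(4\tau B_k)^{-1}.$$
By linearity $\hat\phi_j=\phi_j^0+\nu_j$, where $\phi^0_j$ is the iterate computed without noise and $\nu_0=0$.

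*The noiseless part.* Put $a_j=(\mathbb E\|\phi_j^0-\phi\|^2)^{1/2}$. The operator $\mathcal R$ is independent of the earlier stages. So (9) and Lemma 6.1 yield
$$a_j\le2^{-s-1}a_{j-1}+C\varepsilon_{2^k,N}.$$
Suppose $M\ge4B$. The level rises by at most one per stage, and $\varepsilon_{2^{k-1},N}\le2^s\varepsilon_{2^k,N}$. The number of stages is $j_*\ge cM$, and $2^{k_*}\asymp M$. Summing a geometric series gives
$$a_{j_*}\le Ce^{-cM}a_0+C\varepsilon_{M,N}.$$

*The noise part.* Put $b_j=\sup_{\|w\|=1}\mathbb E\langle\nu_j,w\rangle^2$. The new noise is centered and independent of everything else. Conditioning on $\mathcal R$, we get
$$\mathbb E\langle\nu_j,w\rangle^2\le b_{j-1}\mathbb E\|\mathcal RPw\|^2+\frac{\sigma^2}{4\tau B_k}\le\frac{b_{j-1}}4+C\sigma^22^{-k}.$$
Hence $b_{j_*}\le C\sigma^2/M$. If $M<4B$, then $j_*=0$ and both bounds are trivial.

This finishes the case $\sigma=0$. For $\sigma>0$, let $P'$ be the final projection, on $n$ cells. Then
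$$\|P'\hat\phi_{j_*}-\phi\|\le\|\phi^0_{j_*}-\phi\|+\|P'\nu_{j_*}\|+Cn^{-s},\qquad\mathbb E\|P'\nu_{j_*}\|^2\le(q+1)n\,b_{j_*}.$$
The choice of $n$ and Lemma 3.1 give the stated bound. Finally, $e^{-cM}\le C(MN)^{-s}$ when $M\ge(2s/c)\log N$. ∎

### 6.5 The lower bound: proof of Theorem 3.4(b)

Fix a nonzero $\beta\in C_c^\infty(0,1)$. For non-overlapping intervals $\Delta_1,\dots,\Delta_n\subset[0,1]$, set
$$\psi_b(r)=c|\Delta_b|^s\beta\Big(\frac{r-\min\Delta_b}{|\Delta_b|}\Big),\qquad w_b=\|\psi_b\|^2\asymp|\Delta_b|^{2s}\int_{\Delta_b}r^{d+1}dr.$$
For small $c$, the kernel $\phi_\theta=\sum\theta_b\psi_b$ lies in $\mathcal C^s$ for every $\theta\in[-1,1]^n$. Give $\theta$ the prior density $\lambda(\theta)=\prod_b\cos^2(\pi\theta_b/2)$, whose Fisher information is $\pi^2\mathrm{Id}$.

Let $\tilde\theta_b$ be $\langle\tilde\phi,\psi_b\rangle/w_b$, clipped to $[-1,1]$. Then
$$\|\tilde\phi-\phi_\theta\|^2\ge\mathcal L:=\sum_bw_b(\tilde\theta_b-\theta_b)^2,\qquad\mathcal L\le4\sum_bw_b.$$
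If $\mathbb E\mathcal L\ge c\sum w_b$, it follows that $\mathcal L\ge\frac c2\sum w_b$ with probability at least $c/8$. By Lemma 3.1, it therefore suffices to prove $\mathbb E\mathcal L\ge c\sum w_b$ for three choices of intervals, one for each term of the rate.

Condition on the positions. The data are $\mathsf D\theta+\sigma\xi$, for a matrix $\mathsf D$ with $dMN$ rows. Let $a\in\ker\mathsf D$ be a unit vector. For fixed noise, $\tilde\theta$ is constant along lines parallel to $a$. Integration by parts along these lines gives $\mathbb E[a\cdot(\tilde\theta-\theta)\,\partial_a\log\lambda]=1$. By Cauchy–Schwarz,
$$\mathbb E\big[(a\cdot(\tilde\theta-\theta))^2\,\big|\,\text{positions}\big]\ge\pi^{-2}. \tag{10}$$
For Gaussian noise and any unit vector $a$, the same computation applies to the joint density of $\theta$ and the data. It gives (10) with right side $(\pi^2+|\mathsf Da|^2/\sigma^2)^{-1}$, which is the van Trees inequality [20].

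*The number of velocities.* Take $n=2dMN$ equal cells of $[\frac12,1]$. Then $w_b\asymp n^{-2s-1}$ and $\dim\ker\mathsf D\ge n/2$. Summing (10) over an orthonormal basis of the kernel gives $\mathbb E\mathcal L\ge c\sum w_b\asymp(MN)^{-s}$.

*The number of distances.* Take the cells with endpoints $(b/n)^{1/d}$, where $n=\lceil C'MN^2\rceil$. Each has $\rho_0$-measure at most $C/n$. For large $C'$, a given cell contains no observed distance with probability at least $1/2$. The corresponding column of $\mathsf D$ then vanishes, so (10) gives $\mathbb E\mathcal L\ge c\sum w_b$. With $v=1/n$, we have $|\Delta_b|\ge c\min\{vr^{1-d},v^{1/d}\}$ for $r\in\Delta_b$. Hence $\sum w_b\ge c\,\omega(1/n)^2\ge c\,\omega(1/(MN^2))^2$.

*The noise.* Take $n=\lceil(M/\sigma^2)^{1/(2s+1)}\rceil$ equal cells of $[\frac12,1]$, and choose $\beta$ orthogonal to the polynomials of degree less than $k$. In polar coordinates,
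$$\mathcal G\psi_b(x)=\int\psi_b(r)\Big[r^d\int_{\mathbb S^{d-1}}p(x+r\vartheta)\,\vartheta\,d\vartheta\Big]dr.$$
Taylor expansion of the bracket gives $|\mathcal G\psi_b|\le Cn^{-s-k-1}$. By (4) and $N\le n^{2k+1}$, each column of $\mathsf D$ has expected squared norm at most
$$CM(n^{-2s-1}+Nn^{-2s-2k-2})\le C\sigma^2.$$
The van Trees and Jensen inequalities give $\mathbb E\mathcal L\ge c\sum w_b\asymp n^{-2s}$. ∎

### 6.6 Coercivity on one configuration: proof of Theorem 3.3

We use three standard inequalities. Throughout, the $\epsilon_j$ are independent uniform signs.

* **Bonami** [19, Ch. 9]. A polynomial $Z$ of degree two in the $\epsilon_j$ satisfies $\mathbb EZ^4\le81(\mathbb EZ^2)^2$.
* **Talagrand** [18]. Let $Y=\sup_f\sum_jf(x_j)$, where the $x_j$ are i.i.d. and $f$ ranges over a separable symmetric class with $\mathbb Ef=0$, $|f|\le b$ and $\sum_j\mathbb Ef(x_j)^2\le V$. Then $\mathbb P(Y>2\mathbb EY+C\sqrt{Vt}+Cbt)\le e^{-t}$.
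* **Rudelson** [16]. Let $Y_i$ be independent positive semidefinite $n\times n$ matrices. Put $\mu=\|\sum\mathbb EY_i\|$ and $\alpha=\log(2n)\,\mathbb E\max_i\|Y_i\|$. Then
$$\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\le C(\sqrt{\mu\alpha}+\alpha). \tag{11}$$

To obtain (11) in this form, symmetrize and use $\mathbb E_\epsilon\|\sum\epsilon_iY_i\|\le(2\log(2n)\|\sum Y_i^2\|)^{1/2}$ [17, Thm. 4.1.1]. The left side $z$ of (11) then satisfies $z\le\sqrt{8\alpha(\mu+z)}$.

In this section constants may depend on $\delta$, but not on $\Gamma\ge1$ or on the parameter $\gamma$ introduced below. We take $N$ large in terms of all three. We bound the failure probability by $5\delta$, which suffices. All kernels $\varphi$ lie in $\mathcal H_N$.

**Step 1. A Fourier identity and a maximal inequality.** Let $J(t)$ be the average of $e^{it\vartheta_1}$ over $\vartheta\in\mathbb S^{d-1}$. For $d\ge2$, the usual Bessel estimates give $J(t)^2+J'(t)^2\le C/(1+t)$.

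Since $K_\varphi(Oz)=OK_\varphi(z)$ for orthogonal $O$, the function $|\widehat K_\varphi|$ is radial. Let $\mathfrak m_\varphi$ be the image of $|\widehat K_\varphi(\xi)|^2d\xi$ under $\xi\mapsto|\xi|$, with the Fourier transform normalized so that its mass is $\|\varphi\|^2$. For real $a_j$, Plancherel's theorem gives
$$\Big\|\sum_ja_jK_\varphi(y_j-\cdot)\Big\|_{L^2}^2=\int_0^\infty\sum_{j,l}a_ja_lJ(k|y_j-y_l|)\,\mathfrak m_\varphi(dk). \tag{12}$$
The integrand is nonnegative, being a spherical mean of $|\sum a_je^{i\xi\cdot y_j}|^2$.

Given finitely many $r_{jl}=r_{lj}>0$, put
$$Z(k)=\sum_{j\ne l}\epsilon_j\epsilon_lJ(kr_{jl}),\qquad\Upsilon=\sum_{j\ne l}(r_{jl}^{-1}+r_{jl}^2).$$
We have $(1+r^2)/(1+kr)\le2(r^{-1}+r^2)/(1+k)$. So Bonami's inequality gives $\mathbb E[Z(k)^4+Z'(k)^4]\le C\Upsilon^2(1+k)^{-2}$. Since $Z$ vanishes at infinity, $\sup_{k\ge k_0}Z^4\le\int_{k_0}^\infty(3Z^4+Z'^4)$. Therefore
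$$\mathbb E_\epsilon\sup_{k\ge k_0}|Z(k)|\le C(1+k_0)^{-1/4}\,\Upsilon^{1/2}. \tag{13}$$
We apply this with $r_{jl}=|x_j\pm x_l|$. By (A) and $d\ge2$, the variables $r_{jl}^{-1}+r_{jl}^2$ are integrable.

For a set $I$ of agents define $\Xi_I(x)\varphi=\sum_{j\in I}\bar K_\varphi(x,x_j)$. Symmetrization, (12) and (13) with $k_0=0$ give
$$\mathbb E\sup_{\|\varphi\|\le1}\|\Xi_I(\cdot)\varphi\|_{L^2(\mathbb R^d)}^2\le C|I|. \tag{14}$$

**Step 2. The force field is large on a fixed ball.** Let $|I|=n\ge1$ and $W_\varphi(x)=\sum_{j\in I}K_\varphi(x_j-x)$. We claim that there is a centered ball $D$, independent of $n$ and $N$, such that with probability at least $1-2\delta$,
$$\|W_\varphi+g\|_{L^2(D)}^2\ge cn\|\varphi\|^2\quad\text{for all }\varphi\text{ and all odd vector fields }g. \tag{15}$$
Consider
$$U_\varphi(x)=W_\varphi(x)+W_\varphi(-x)=\sum_{j\in I}\big[K_\varphi(x_j-x)-K_\varphi(-x_j-x)\big].$$
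By (12), $\|U_\varphi\|_{L^2}^2=\int\Sigma_I\,d\mathfrak m_\varphi$, where
$$\Sigma_I(k)=2\sum_{j,l\in I}\big[J(k|x_j-x_l|)-J(k|x_j+x_l|)\big]\ge0.$$
As $p$ is even, we may replace each $x_j$ by $\epsilon_jx_j$. This multiplies each bracket by $\epsilon_j\epsilon_l$. The diagonal brackets equal $1-J(2k|x_j|)$, and $\mathbb E|x_1|^{-1/2}<\infty$. So (13) gives
$$\mathbb E\sup_{k\ge k_0}|\Sigma_I(k)-2n|\le Cnk_0^{-1/4}\qquad(k_0\ge1).$$
Fix $k_0$ so that $\Sigma_I\ge n$ on $[k_0,\infty)$ with probability at least $1-\delta$.

Restricting the Fourier transform to $\{|\xi|<k_0\}$ is a compact operator on $L^2$ of the unit ball, so it attains its norm. That norm is less than $1$, because the transform of a compactly supported function is analytic. Thus $\mathfrak m_\varphi([k_0,\infty))\ge c_0\|\varphi\|^2$ with $c_0=c_0(k_0,d)>0$. On the event above we obtain $\|U_\varphi\|_{L^2}^2\ge c_0n\|\varphi\|^2$.

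Let $D$ have radius $a>1$. Outside $D$, only the agents in $I'=\{j\in I:|x_j|\ge a-1\}$ contribute to $U_\varphi$. Hence
$$\|U_\varphi\|^2_{L^2(D^c)}\le\sup_k\Sigma_{I'}(k)\,\|\varphi\|^2.$$
Sign changes do not alter $I'$. So (13) gives, with $r=|x_1-x_2|$,
$$\frac1n\mathbb E\sup_k\Sigma_{I'}(k)\le4\,\mathbb P(|x_1|\ge a-1)+C\big(\mathbb E[(r^{-1}+r^2)1_{|x_1|\ge a-1}]\big)^{1/2}.$$
The right side tends to $0$ as $a\to\infty$. Fix $a$ so that it is at most $\delta c_0/2$. Then, with probability at least $1-2\delta$, we have $\|U_\varphi\|^2_{L^2(D)}\ge c_0n\|\varphi\|^2/2$ for all $\varphi$. The even part of $W_\varphi+g$ is $U_\varphi/2$, which proves (15).

**Step 3. Splitting the agents.** Let $\gamma\in(0,\frac14)$, $N'=\lceil\gamma N\rceil$ and $I=\{N'+1,\dots,N\}$. For $i\le N'$ we write
$$N\mathbf f_\varphi(X)_i=\Psi(x_i)\varphi+\Theta_i\varphi,$$
where
$$\Psi(x)\varphi=\Xi_I(x)\varphi+(N-1)\mathcal G\varphi(x),\qquad\Theta_i\varphi=\sum_{j\le N',\,j\ne i}\bar K_\varphi(x_i,x_j).$$
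We have $\Psi(\cdot)\varphi=W_\varphi+(N'-1)\mathcal G\varphi$, and $\mathcal G\varphi$ is odd because $p$ is even. By (14) and (15), there is an event $\Omega$ of probability at least $1-3\delta$, depending only on $(x_j)_{j\in I}$, on which
$$\|\Psi\varphi\|_{L^2(D)}\ge c\sqrt N\|\varphi\|,\qquad\|\Xi_I\varphi\|_{L^2}\le C\sqrt N\|\varphi\|\qquad\text{for all }\varphi.$$
On $\Omega$, the triangle inequality also gives $(N-1)\|\mathcal G\varphi\|_{L^2(D)}\le C\|\Psi\varphi\|_{L^2(D)}$. Define the Hilbert norm
$$\|\varphi\|_*^2=\|\varphi\|^2+N\|\mathcal G\varphi\|^2_{L^2(D)}.$$
Since $p$ is bounded above and below on $D$,
$$cN\|\varphi\|_*^2\le\int_D|\Psi(x)\varphi|^2p(x)\,dx\le CN\|\varphi\|_*^2\qquad\text{on }\Omega. \tag{16}$$

**Step 4. Pointwise bounds.** Let $h,v$ be the parameters of $\mathcal H_N$, and let $I_1,I_2$ be disjoint sets of agents. For fixed $x$, the operator norm $\|\Xi_{I_2}(x)\|$ is the supremum of $\sum_{j\in I_2}\vartheta\cdot\bar K_\varphi(x,x_j)$ over $|\vartheta|\le1$ and $\|\varphi\|\le1$.

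Comparing with the Hilbert–Schmidt norm and using (5), its mean is at most $C\sqrt{N/h}$. Each summand has variance at most $\|p\|_\infty$ and is bounded by $Cv^{-1/2}$. Talagrand's inequality, conditionally on $x_i$, and a union bound give
$$\mathbb E\max_{i\in I_1}\|\Xi_{I_2}(x_i)\|^2\le C\Big(\frac Nh+N\log N+\frac{\log^2N}v\Big)\le\frac{CN^2}{\Gamma\log N}. \tag{17}$$

Next, $\mathcal G\varphi(x)=\int K_\varphi(z)p(x+z)dz$ is $C\|\varphi\|$-Lipschitz on $D$, by (B). Average it over the points of $D$ within distance $\ell=N^{-1/(d+2)}$ of $x$. Since $\ell^{-d}=N\ell^2$,
$$\sup_{x\in D}|\mathcal G\varphi(x)|^2\le C\ell^2\|\varphi\|^2+C\ell^{-d}\|\mathcal G\varphi\|_{L^2(D)}^2=C\ell^2\|\varphi\|_*^2. \tag{18}$$

**Step 5. Sampling the field.** Condition on $(x_j)_{j\in I}$. On $(\mathcal H_N,\|\cdot\|_*)$ consider the independent operators
$$Y_i=1_D(x_i)\Psi(x_i)^*\Psi(x_i),\qquad i\le N'.$$
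On $\Omega$, the sum of their conditional means has spectrum in $[c\gamma N^2,CN^2]$, by (16). By (17) and (18), the conditional parameter $\alpha$ in (11) has expectation at most
$$C\big(N^2/\Gamma+N^2\ell^2\log N\big)\le CN^2/\Gamma.$$
Apply (11), then the Jensen and Markov inequalities. With probability at least $1-4\delta$,
$$\sum_{i\le N'}|\Psi(x_i)\varphi|^2\ge(c\gamma-C\Gamma^{-1/2})N^2\|\varphi\|_*^2\qquad\text{for all }\varphi. \tag{19}$$

**Step 6. Interactions among the first $N'$ agents.** Let $\Theta=(\Theta_i)_{i\le N'}$. For $I_1\subset\{1,\dots,N'\}$ with complement $I_2$ in that set, let $\Theta^{I_1}$ have rows $1_{i\in I_1}\Xi_{I_2}(x_i)$. A given ordered pair of distinct indices lies in $I_1\times I_2$ for one quarter of the subsets. So $\Theta$ is $4$ times the average of $\Theta^{I_1}$ over all $I_1$.

Apply (11) to $\sum_{i\in I_1}\Xi_{I_2}(x_i)^*\Xi_{I_2}(x_i)$, conditionally on $(x_j)_{j\in I_2}$ and in the norm $\|\cdot\|$. By (14) and (17),
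$$\mathbb E\|\Theta^{I_1}\|^2\le C\,\mathbb E(\mu+\alpha)\le C(N'^2+N^2/\Gamma).$$
By convexity and Markov's inequality, $\|\Theta\|^2\le C(\gamma^2+\Gamma^{-1})N^2$ with probability at least $1-\delta$.

Take $\Gamma$ large enough that the coefficient in (19) is positive, and use $|a+b|^2\ge\frac12|a|^2-|b|^2$. With probability at least $1-5\delta$,
$$|\mathbf f_\varphi(X)|^2\ge\big(c\gamma-C\gamma^2-C\Gamma^{-1/2}\big)\|\varphi\|^2\qquad\text{for all }\varphi\in\mathcal H_N.$$
Choose $\gamma$ small, then $\Gamma$ large, then $N_0$ large. ∎

### 6.7 Few trajectories: proof of Theorem 3.5

For large $N$, Lemma 6.1 applies to $\mathcal H_N$; write $\phi=\varphi+e$ accordingly. The vector $\mathbf f_{\hat\phi_{\rm LS}-\varphi}(X^1)$ is an orthogonal projection of $\mathbf f_e(X^1)$. On the event of Theorem 3.3, we therefore have
$$c_\delta\|\hat\phi_{\rm LS}-\varphi\|^2\le|\mathbf f_e(X^1)|^2.$$
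Lemma 6.1 and Markov's inequality give the first bound in the norm $\|\cdot\|$, and Lemma 3.1 transfers it to $\|\cdot\|_\rho$.

That bound is at most $C_\delta\log^{3s}N\,\varepsilon_{1,N}\le C_\delta M^s\log^{3s}N\,\varepsilon_{M,N}$. This proves the second bound for $M=1$. For $M\ge2$, condition on the first trajectory and apply Theorem 3.4(a) and Markov's inequality. The factor $M^s$ is absorbed by decreasing $c$ in $e^{-cM}$. ∎

### 6.8 General initial laws: proof of Theorem 3.6

Work in $H^1=H^1(0,1)$, where $\|\varphi\|_\infty^2\le2\|\varphi\|_{H^1}^2$. The set
$$\mathcal D=\Big\{\varphi\in H^1:\inf_{\psi\in\mathcal H}\|\varphi-\psi\|_\infty\le M^{-1/2}\Big\}$$
is closed and convex, and contains $0$ and $\phi$. Put
$$q_m(\varphi)=\frac1{NL}\sum_l|\mathbf f_\varphi(X^m(t_l))|^2\le\|\varphi\|_\infty^2,\qquad\bar q=\mathbb Eq_m.$$
Let $\phi_0=0$. Let $\phi_m$ be the $H^1$-projection of $\phi_{m-1}$ onto the set of kernels in $\mathcal D$ that reproduce the observed velocities of trajectory $m$. This set is closed and convex, and contains $\phi$. Hence
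$$q_m(\phi_{m-1}-\phi)=q_m(\phi_{m-1}-\phi_m)\le2\|\phi_{m-1}-\phi_m\|^2_{H^1}\le2\big(\|\phi_{m-1}-\phi\|_{H^1}^2-\|\phi_m-\phi\|_{H^1}^2\big).$$
The sum over $m$ is at most $2\|\phi\|_{H^1}^2\le4S^2$.

Set $\hat\phi=\frac1M\sum_{m=1}^M\phi_{m-1}$. Since $\phi_{m-1}$ is independent of trajectory $m$ and $\bar q$ is convex,
$$\mathbb E\,\bar q(\hat\phi-\phi)\le4S^2/M.$$
Both $\hat\phi$ and $\phi$ lie in $\mathcal D$, so $\hat\phi-\phi$ is uniformly within $3M^{-1/2}$ of an element of $\mathcal H$. Applying (3) to that element gives
$$\|\hat\phi-\phi\|_\rho\le3M^{-1/2}+c_L^{-1/2}\big(\bar q(\hat\phi-\phi)^{1/2}+3M^{-1/2}\big).$$
Square and take expectations. ∎
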